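# A scalar proof of quadratic convergence for composite minimization: Proximal Newton without dual norms or matrix inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran Dinh, Kyrillidis and Cevher showed that the proximal Newton method converges quadratically, in an explicit region, on the sum of a self-concordant function and a convex function. We give a short, self-contained proof. Its main step is one application of Taylor's formula to a function of one real variable: the gradient along the current step, paired with the *next* step. This replaces the matrix estimates behind the earlier proofs. A summation then gives the existence of the solution and the quadratic convergence of the iterates. The same idea handles the damped scheme.

## 1. Introduction

Many estimators minimize a smooth convex loss plus a nonsmooth penalty. A standard example is graph learning, where a sparse precision matrix is recovered from an empirical covariance $\widehat\Sigma$ by solving

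$$\min_{\Theta\succ0}\Big\{\underbrace{-\log\det\Theta+\operatorname{tr}(\widehat\Sigma\Theta)}_{f(\Theta)}+\underbrace{\rho\|\operatorname{vec}(\Theta)\|_1}_{g(\Theta)}\Big\}.\tag{1}$$

Here the Hessian of $f$ is unbounded, but $f$ is self-concordant.

Tran Dinh et al. (2013) analyzed the proximal Newton method for any self-concordant $f$ and closed convex $g$; see also (Tran-Dinh et al., 2015). Their main result, Theorem 3.2, states that the decrements $\lambda_k$ of the full-step scheme satisfy

$$\lambda_{k+1}\le\frac{\lambda_k^2}{1-4\lambda_k+2\lambda_k^2}\qquad\text{if }\lambda_k<1-\tfrac1{\sqrt2},\tag{2}$$

and that the iterates converge quadratically to the unique solution if $\lambda_0\le(5-\sqrt{17})/4$. Their proof expresses two consecutive steps through one resolvent and bounds two matrix error terms.

The simplest proof we know of is that of Li, Andersen and Vandenberghe (2017), specialized to exact steps. It improves the denominator in (2) to $(1-\lambda_k)^2$, a bound that also appears in (Liu et al., 2017; Tran-Dinh et al., 2019). It uses monotonicity of $\partial g$ and the Cauchy–Schwarz inequality to bound $\lambda_{k+1}$ by a dual norm at the new iterate. It then moves that norm to the old iterate and invokes the estimate

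$$\|\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d\|_x^*\le\frac{\|d\|_x^2}{1-\|d\|_x}.\tag{3}$$

Most of the work lies in (3), which is also the core of the classical theorem on Newton's method (Nesterov, 2004, Theorem 4.1.14). To derive it, one compares Hessians from both sides in the semidefinite order, integrates these matrix inequalities, conjugates by $\nabla^2f(x)^{-1/2}$, and converts the result into an operator norm bound.

**Contributions:** We keep the monotonicity step of Li et al. and replace everything after it, including (3) and its derivation, by the scalar Taylor formula. The resulting argument is the chain

$$\lambda_{k+1}^2\le-\tfrac12D^3f(\xi)[d^k,d^k,d^{k+1}]\le\|d^k\|_\xi^2\,\|d^{k+1}\|_\xi\le\frac{\lambda_k^2}{(1-\lambda_k)^2}\,\lambda_{k+1},$$

where $d^k,d^{k+1}$ are consecutive steps and $\xi$ lies between $x^k$ and $x^{k+1}$. It needs two elementary facts about local norms. Both already underlie the Hessian comparison from which the derivation of (3) starts, and we prove both from the definition. The convergence of the iterates needs no function values and no separate solvability lemma. Our contribution is the argument, since the full-step bound itself is known.

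**Paper outline:** Section 2 fixes the setting and gives the two facts. Section 3 proves the main theorem, which is complete at the end of Section 3.1, and then treats the damped scheme and the iteration count. Section 4 specializes the argument to (1).

## 2. Preliminaries

**Basic definitions:** Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. Its domain is open, and on this domain $f$ is $C^3$ with $\nabla^2f\succ0$. These are the usual conventions for self-concordant functions with invertible Hessian, which is the setting of Tran Dinh et al. (2013). The local norm at $x\in\operatorname{dom}f$ is $\|u\|_x:=(u^T\nabla^2f(x)u)^{1/2}$.

**Definition 2.1.** The function $f$ is *self-concordant* if $|D^3f(x)[u,u,u]|\le2\|u\|_x^3$ for all $x\in\operatorname{dom}f$ and $u\in\mathbb R^n$.

**Problem statement:** For self-concordant $f$ and proper, lower semicontinuous, convex $g$, we study

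$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(x).\tag{4}$$

We use two immediate consequences of the subgradient inequality. First, $\partial g$ is *monotone*: $(v'-v)^T(y'-y)\ge0$ for $v\in\partial g(y)$ and $v'\in\partial g(y')$. Second, its graph is closed, because $g$ is lower semicontinuous.

**Two facts about local norms:** The first is a case of a theorem of Banach (1938); see also (Nesterov & Nemirovskii, 1994, Appendix 1). Its short proof is in Appendix A.

**Lemma 2.2.** *For $x\in\operatorname{dom}f$ and $u,v\in\mathbb R^n$, we have $|D^3f(x)[u,u,v]|\le2\|u\|_x^2\|v\|_x$.*

The second is the scalar computation behind (Nesterov, 2004, Theorems 4.1.5 and 4.1.6).

**Lemma 2.3.** *Let $x\in\operatorname{dom}f$ and $r:=\|h\|_x<1$. Then $x+h\in\operatorname{dom}f$. Writing $\|\cdot\|_t:=\|\cdot\|_{x+th}$, we have for all $t\in[0,1]$ and $u\in\mathbb R^n$*

$$\|h\|_t\le\frac r{1-tr},\qquad\|u\|_t\le\frac{1-tr}{1-r}\,\|u\|_1,\tag{5}$$

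*and therefore*

$$\|h\|_t^2\,\|u\|_t\le\Big(\frac r{1-r}\Big)^2\|u\|_1.\tag{6}$$

*Proof.* We may assume $h,u\ne0$. Consider those $t\in[0,1]$ with $x+th\in\operatorname{dom}f$. By Lemma 2.2,

$$\Big|\frac d{dt}\|u\|_t\Big|=\frac{|D^3f(x+th)[u,u,h]|}{2\|u\|_t}\le\|u\|_t\|h\|_t.$$

For $u=h$, this says that $1/\|h\|_t$ is $1$-Lipschitz. Hence $1/\|h\|_t\ge1/r-t$, which is the first bound in (5).

It follows that $t\mapsto f(x+th)$ has a bounded second derivative, so it is bounded. If the segment had a first point outside the open set $\operatorname{dom}f$, lower semicontinuity would make $f$ finite there. Thus the whole segment lies in $\operatorname{dom}f$.

Finally, $\frac d{dt}\ln\|u\|_t\ge-r/(1-tr)$, so $\|u\|_t/(1-tr)$ is nondecreasing. This is the second bound in (5). Multiplying the bounds and using $1-tr\ge1-r$ gives (6). ∎

## 3. Convergence of the proximal Newton method

At $x^k\in\operatorname{dom}F$, the proximal Newton direction and decrement are

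$$d^k:=\arg\min_d\Big\{\nabla f(x^k)^Td+\tfrac12\|d\|_{x^k}^2+g(x^k+d)\Big\},\qquad\lambda_k:=\|d^k\|_{x^k}.$$

The objective is closed and strongly convex, so $d^k$ exists and is unique. It is characterized by

$$-\nabla f(x^k)-\nabla^2f(x^k)d^k\in\partial g(x^k+d^k).\tag{7}$$

### 3.1. The full-step scheme

The full-step scheme starts from $x^0\in\operatorname{dom}F$ and sets $x^{k+1}:=x^k+d^k$.

**Theorem 3.1.**

*(a) If $\lambda_k<1$, then $x^{k+1}\in\operatorname{dom}F$ and*

$$\lambda_{k+1}\le\frac{\lambda_k^2}{(1-\lambda_k)^2}.$$

*(b) Let $\lambda_0<(3-\sqrt5)/2\approx0.382$, so that $q:=\lambda_0/(1-\lambda_0)^2<1$. Then $\lambda_k\le q^{2^k}$ for all $k$, problem (4) has a unique solution $x^*$, and $x^k\to x^*$ with*

$$\|x^{k+1}-x^*\|_{x^*}\le(1+o(1))\,\|x^k-x^*\|_{x^*}^2.$$

This contains Theorem 3.2 of Tran Dinh et al. (2013). Indeed, $(1-\lambda)^2\ge1-4\lambda+2\lambda^2>0$ for $0\le\lambda<1-1/\sqrt2$, and $(5-\sqrt{17})/4\approx0.219$ lies in the range of (b).

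*Proof.* (a) We have $x^{k+1}\in\operatorname{dom}f$ by Lemma 2.3 and $x^{k+1}\in\operatorname{dom}g$ by (7). Write $x:=x^k$, $d:=d^k$, $e:=d^{k+1}$, and put

$$\varphi(t):=e^T\nabla f(x+td),\qquad t\in[0,1].$$

Condition (7) at steps $k$ and $k+1$ provides subgradients of $g$ at $x+d$ and at $x+d+e$. By monotonicity,

$$\lambda_{k+1}^2=e^T\nabla^2f(x+d)e\le e^T\big[\nabla f(x)+\nabla^2f(x)d-\nabla f(x+d)\big]=\varphi(0)+\varphi'(0)-\varphi(1).\tag{8}$$

By Taylor's formula, the right-hand side equals $-\frac12\varphi''(\tau)$ for some $\tau\in(0,1)$. With $\xi:=x+\tau d$, Lemma 2.2 and (6) give

$$\lambda_{k+1}^2\le-\tfrac12D^3f(\xi)[d,d,e]\le\|d\|_\xi^2\|e\|_\xi\le\frac{\lambda_k^2}{(1-\lambda_k)^2}\,\lambda_{k+1}.$$

This proves (a).

(b) We sum the steps, as in Kantorovich's analysis of Newton's method. Let $c:=(1-\lambda_0)^{-2}$. By (a) and induction, all iterates are defined and $\lambda_{k+1}\le c\lambda_k^2\le q\lambda_k$. Hence $\lambda_k\le c\lambda_k\le q^{2^k}$ and $P:=\prod_{k\ge0}(1-\lambda_k)>0$.

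By (5) at $t=0$, we have $(1-\lambda_i)\|u\|_{x^i}\le\|u\|_{x^{i+1}}$ for all $i$ and $u$. Therefore

$$\sum_{j>k}\|x^{j+1}-x^j\|_{x^k}\le\frac1P\sum_{j>k}\lambda_j\le\frac{c\,\lambda_k^2}{P(1-q)}.\tag{9}$$

Taking $k=0$ shows that the iterates converge to a point $x^*$. For general $k$, the triangle inequality then gives

$$\|x^*-x^k\|_{x^k}=\lambda_k+O(\lambda_k^2).\tag{10}$$

This is eventually less than $1$, so $x^*\in\operatorname{dom}f$ by Lemma 2.3. Since $d^k\to0$, passing to the limit in (7) yields $-\nabla f(x^*)\in\partial g(x^*)$. Thus $x^*$ solves (4), and it is the only solution because $f$ is strictly convex.

Finally, $\nabla^2f(x^k)\to\nabla^2f(x^*)\succ0$, so (10) gives $\|x^k-x^*\|_{x^*}=(1+o(1))\lambda_k$. The stated rate now follows from (a). ∎

**Remark 3.2.** The integral form of Taylor's remainder, together with (5), gives more:

$$\lambda_{k+1}\le\frac{2\lambda_k^2}{1-\lambda_k}\int_0^1\frac{1-t}{1-t\lambda_k}\,dt=\frac{2\lambda_k}{1-\lambda_k}+2\ln(1-\lambda_k).$$

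For $0<\lambda_k<1$, this is strictly smaller than the bound $\lambda_k^2/(1-\lambda_k)^2$ obtained through (3). The gain arises because the norm of $d^{k+1}$ at an intermediate point is compared directly with its norm at $x^{k+1}$, without a detour through $x^k$. For $g=0$, Hildebrand (2020) determined the exact worst case by solving an optimal control problem along the same segment.

### 3.2. The damped scheme

The damped scheme sets $x^{k+1}:=x^k+(1+\lambda_k)^{-1}d^k$. Let $\omega(t):=t-\ln(1+t)$.

**Theorem 3.3.** *For every $x^k\in\operatorname{dom}F$, the damped step satisfies $x^{k+1}\in\operatorname{dom}F$ and*

$$F(x^{k+1})\le F(x^k)-\omega(\lambda_k),\qquad\lambda_{k+1}\le2(1+\lambda_k)\lambda_k^2.$$

*If $\lambda_0<(\sqrt3-1)/2\approx0.366$, then the iterates converge quadratically to the unique solution of (4).*

The first inequality and its proof are due to Tran Dinh et al. (2013, Theorem 3.4). The remaining claims contain their Theorem 3.5, which has the bound $2\lambda_k^2/(1-2\lambda_k-\lambda_k^2)$ and the radius $\sqrt5-2\approx0.236$.

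*Proof.* Write $x,d,e$ as before, and put $\lambda:=\lambda_k$, $h:=d/(1+\lambda)$ and $x_t:=x+th$. Lemma 2.3 applies with $r=\lambda/(1+\lambda)$, for which $r/(1-r)=\lambda$.

*Descent.* Integrating $\|h\|_t^2\le r^2/(1-tr)^2$ twice gives

$$f(x_1)-f(x)\le\nabla f(x)^Th-r+\ln(1+\lambda).$$

Convexity of $g$ and (7) give

$$g(x_1)-g(x)\le\frac{g(x+d)-g(x)}{1+\lambda}\le-\nabla f(x)^Th-r\lambda.$$

Add the two bounds and use $r(1+\lambda)=\lambda$.

*Decrement.* The subgradients in (7) now sit at $x+d$ and $x_1+e$, which differ by $w:=e-\lambda h$. Put

$$\psi(t):=w^T\big[\nabla f(x_t)+(1+\lambda-t)\nabla^2f(x_t)h\big].$$

Since $e=w+\lambda h$, monotonicity reads $\|w\|_1^2\le\psi(0)-\psi(1)$, in the notation of Lemma 2.3. Moreover, $\psi'(t)=(1+\lambda-t)D^3f(x_t)[h,h,w]$. By Lemma 2.2 and (6),

$$\|w\|_1^2\le2\lambda^2\|w\|_1\int_0^1(1+\lambda-t)\,dt=(1+2\lambda)\lambda^2\|w\|_1.$$

As $\|h\|_1\le\lambda$ by (5), we obtain $\lambda_{k+1}\le\|w\|_1+\lambda\|h\|_1\le2(1+\lambda)\lambda^2$.

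*Convergence.* Repeat the proof of Theorem 3.1(b) with $c:=2(1+\lambda_0)$ and $q:=c\lambda_0<1$. The local length of step $k$ now lies between $\lambda_k-\lambda_k^2$ and $\lambda_k$, so (9) and (10) still hold, and $d^k=(1+\lambda_k)(x^{k+1}-x^k)\to0$. The conclusion follows with $2+o(1)$ in place of $1+o(1)$. ∎

### 3.3. Iteration complexity

The two-phase algorithm of Tran Dinh et al. (2013) takes damped steps until the decrement is at most a threshold $\sigma$, and full steps afterwards. Their complexity bound follows at once.

**Corollary 3.4.** *Let $F$ be bounded below, $0<\sigma<(3-\sqrt5)/2$ and $0<\varepsilon<1$. Put $\bar q:=\sigma/(1-\sigma)^2$. The first phase takes at most $(F(x^0)-\inf F)/\omega(\sigma)$ steps. After $k$ steps of the second phase, the decrement is at most $\varepsilon$ whenever $2^k\ge\ln\varepsilon/\ln\bar q$.*

*Proof.* Each step of the first phase lowers $F$ by at least $\omega(\sigma)$, by Theorem 3.3. After $k$ full steps the decrement is at most $\bar q^{\,2^k}$, by Theorem 3.1(b). ∎

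## 4. Application to graph selection

For problem (1), posed on the space of symmetric matrices, the remainder in (8) can be computed exactly. Let $\Delta$ be the direction at $\Theta$, with decrement $\lambda<1$. Let $E$ be the direction at $\Theta_+:=\Theta+\Delta$, with decrement $\lambda_+=\|\Theta_+^{-1/2}E\Theta_+^{-1/2}\|_F$.

The symmetric matrix $B:=\Theta_+^{1/2}\Theta^{-1}\Theta_+^{1/2}-I$ is similar to $\Delta\Theta^{-1}$, so $\|B\|_F=\lambda$. Since $\nabla f(\Theta)=\widehat\Sigma-\Theta^{-1}$, inequality (8) becomes

$$\lambda_+^2\le\operatorname{tr}\Big(E\big[\Theta_+^{-1}-\Theta^{-1}+\Theta^{-1}\Delta\Theta^{-1}\big]\Big)=\operatorname{tr}\big(\Theta_+^{-1/2}E\Theta_+^{-1/2}B^2\big)\le\lambda_+\lambda^2.$$

Thus full steps for (1) satisfy $\lambda_+\le\lambda^2$, the bound familiar from ordinary Newton steps on logarithmic barriers.

## 5. Conclusions

Monotonicity bounds the square of the next decrement by a Taylor remainder tested against a single vector, the next direction. Earlier proofs estimate the norm of that remainder through matrix inequalities. Kept as a scalar, it is one value of the third derivative, which self-concordance controls directly. This observation gives the theorem of Tran Dinh, Kyrillidis and Cevher at full strength, as well as its damped counterpart.

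## Appendix A. The proof of Lemma 2.2

We use the known device of passing to the bisector of a maximizing pair; cf. (Pappas et al., 2007).

*Proof.* Let $T:=D^3f(x)$, and use the inner product $\langle u,v\rangle:=u^T\nabla^2f(x)v$ and its norm. Let $M$ be the maximum of $|T[u,u,v]|$ over unit vectors $u,v$. By homogeneity, it suffices to show $M\le2$.

The maximizing pairs form a compact set, so we can choose one for which $\gamma:=\langle u,v\rangle$ is largest. Since $(u,-v)$ is also maximizing, $\gamma\ge0$. Put $a:=u+v\ne0$ and $b:=u-v$. By symmetry of $T$,

$$4M=\big|T[a,a,u]-T[b,b,u]\big|\le|T[a,a,u]|+M\|b\|^2.$$

As $\|a\|^2+\|b\|^2=4$, this gives $|T[a,a,u]|\ge M\|a\|^2$. Hence $(a/\|a\|,u)$ is a maximizing pair too. Its inner product is $\sqrt{(1+\gamma)/2}$, which exceeds $\gamma$ unless $\gamma=1$. Therefore $u=v$, and $M=|T[u,u,u]|\le2$ by Definition 2.1. ∎
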